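# Non-Cooperative Bag-of-Task Scheduling with Bounded Ports Has Uncomputable Throughput in the Fluid Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish schedulers flood the workers of a platform under a fixed acknowledgment window, while each resource is shared fairly. Their throughput is usually predicted from a steady-state equilibrium. We study when this is justified, in a fluid model without propagation delays. If every task uses at most two resources, we prove that the rates reach a unique equilibrium in finite time, whatever the network. This covers the multi-port star and the star whose master shares the time of a single port fairly. We then give each of $K$ applications its own port of bounded bandwidth and a prescribed subset of the workers, so that a task uses three resources. An application always obtains between $1/K$ times its stand-alone throughput and all of it. We prove that no algorithm can predict much more: there is a constant $K_0$ such that, for $K\ge K_0+2$, the throughput cannot be approximated within any factor smaller than $K-K_0$. This holds on a fixed platform that starts empty and has a unique equilibrium, the windows being the only input. It is also undecidable whether upgrading some links harms one application without helping any other.

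## I. Introduction

Legrand and Touati [1] considered $K$ bag-of-task applications competing on a master-worker platform whose links and processors are shared fairly. Each scheduler sends as many tasks as an acknowledgment mechanism allows. They computed the equilibrium in closed form under the multi-port hypothesis, which states that communications to different workers do not interfere. Two questions remained. Do the schedulers actually reach the equilibrium? And what analytical description survives when the sending port is a bottleneck? In that case, their simulations showed paradoxes that they had no way to anticipate.

The first question is also a basic one for networks. When the flows crossing a link have equal requirements, round-robin scheduling with large windows yields max-min fairness (Hahne [2]). For heterogeneous requirements, the equilibrium is the *bottleneck max fair* allocation of Bonald and Roberts [3], which is unique for two resources but not for three. Bonald, Roberts and Vitale [4] proved that a fluid model converges to it when the whole network has two resources, and observed convergence numerically in larger networks. To our knowledge, this is the strongest convergence result available.

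We work in a fluid model with fixed windows and no propagation delay. Our contributions are the following.

- We prove finite-time convergence to a unique equilibrium in every network where each *route* has at most two resources (Section III). The total number of resources is arbitrary.

- We show that three resources per route suffice for universal computation (Sections IV and V). The platform is that of [1] with two changes: each application has its own bounded port, and it runs on a prescribed subset of the workers. In particular, the convergence observed in [4] fails in general, even when the equilibrium is unique.

- We deduce that, on these platforms, the trivial factor-$K$ estimate of the throughput cannot be improved below $K-K_0$ by any algorithm, whatever its running time (Section VI-A).

- We show that the occurrence of a weak Braess-like paradox on these platforms is undecidable (Section VI-B). Here "weak" means that an upgrade harms one application and helps none.

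The closest undecidability results are those of Gamarnik and Katz, on the stability of networks with buffer priorities [5] and of Skorokhod problems with a freely chosen reflection matrix [6]. The reservoir systems of Section IV are bounded Skorokhod problems, and a ring of coordinates already serves as a clock in [6]. Storing a counter in a bounded real number is also classical [7], [8]. Our setting offers no priorities, no unbounded queue and no free matrix. The main work is to obtain arbitrary linear interactions from equal sharing alone, while controlling the start-up phase and all the equilibria.

Section VII concludes with the limits of these results.

## II. Platform and Application Models

### A. Bounded-Port Systems

Worker $P_n$ has a link of bandwidth $B_n$ and a processor of speed $W_n$. A task of application $A_k$ has size $b_k$ and requires $w_k$ operations. In the spirit of the bounded multi-port model [9], the scheduler of $A_k$ sends its tasks through a port of bandwidth $Q_k$.

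**Definition 1.** A *bounded-port system* consists of these parameters and, for each application, the set of workers on which it runs. A pair formed by an application and one of its workers is a *flow*.

Each flow has a *window*, which bounds its amount of unacknowledged data. Data cross the port, the link and the processor, and may wait before each of them. Processing returns the corresponding credit to the port.

### B. Fair Sharing

The dynamics is best defined for a general network. Resource $r$ has capacity $C_r>0$ and is used by $d_r$ flows. Flow $f$ visits distinct resources in a cyclic order, and $r^-$ denotes the predecessor of $r$ on its route.

A *state* gives queues $q_{f,r}\ge0$ whose sum over $r$ is the window $\Omega_f>0$. A *rate vector* gives service rates $x_{f,r}\ge 0$. The *usage* of $r$ by $f$ is $a_{f,r}x_{f,r}$, for a given weight $a_{f,r}>0$. In a bounded-port system, the weights on the port, the link and the processor are $1$, $1$ and $w_k/b_k$.

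A rate vector is *feasible* if the total usage of each resource is at most its capacity. Flow $f$ is *limited* at $r$ if $r$ is saturated and no flow has a larger usage of $r$. Its usage is then at least $C_r/d_r$, which we call the *floor* of $r$.

**Definition 2.** A feasible rate vector is *admissible* in state $q$ if, for every $f$ and $r$:

- (A1) if $q_{f,r}>0$, then $f$ is limited at $r$;
- (A2) if $q_{f,r}=0$, then $x_{f,r}\le x_{f,r^-}$, with equality unless $f$ is limited at $r$.

### C. Executions and Equilibria

Throughout, *piecewise constant* means right-continuous and constant between jumps, with finitely many jumps in bounded time.

**Definition 3.** An *execution* is a continuous state $q(t)$ with piecewise constant rates $x(t)$, admissible in $q(t)$, such that $\dot q_{f,r}=x_{f,r^-}-x_{f,r}$. An *equilibrium* is a feasible vector in which each flow has the same rate along its route and is limited somewhere.

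Equilibria do not depend on the windows. They are the bottleneck max fair allocations of [3] and, when the ports are removed, the equilibria of [1].

Every flow has a positive queue somewhere. Walking backwards along a route and applying (A2) therefore gives the following property of admissible vectors. It is trivial for equilibria.

> (O) Each rate $x_{f,r}$ equals $x_{f,r'}$ for some resource $r'$ at which $f$ is limited. In particular, all rates are positive.

In a bounded-port system, the *cold start* is the state in which every window is entirely at the port, so that no task has been sent. The *throughput* $\alpha_k$ is the lower limit, as $t\to\infty$, of the number of tasks of $A_k$ processed in $[0,t]$ divided by $t$. The stand-alone throughput is

$$\alpha_k^*=\frac1{b_k}\min\Big(Q_k,\ \sum_n\min\big(B_n,\,W_nb_k/w_k\big)\Big),$$

where the sum is over the workers of $A_k$.

**Proposition 1.** Every execution of a bounded-port system satisfies $\alpha_k^*/K\le\alpha_k\le\alpha_k^*$.

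*Proof.* The amounts of a flow served by two resources differ by at most its window, so throughput can be measured at any of them. This gives the upper bound. At any time, either the port of $A_k$ is saturated or, by (O), each flow $(k,n)$ leaves it at a rate of at least $\min(B_n,W_nb_k/w_k)/K$. This gives the lower bound. ∎

### D. A Simple Example

Call an application *light*, *medium* or *heavy* if $b_k=1$ and $w_k$ is $1/3$, $1$ or $3$, respectively. Run one of each on a worker with $B=W=7/3$. Suppose that the medium one is held by its port to the rate $1-s$, with $s>0$ small, and that the other ports are large.

At equilibrium, the light application is limited at the link, with rate $1+3s/4$. The heavy one is limited at the processor, with rate $\frac13(1+3s/4)$. A relative change $s$ has thus produced relative changes that add up to $3s/2$. We first show that such amplification is impossible with two resources per route. We then use it to compute.

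## III. Convergence with Two Resources per Route

### A. A Comparison Inequality

Let $x$ and $x'$ be positive feasible vectors, and set $\delta_{f,r}=|\ln(x'_{f,r}/x_{f,r})|$. The pair $(f,r)$ is *leading* if $\delta_{f,r}>0$ and $f$ is limited at $r$ in the vector that gives it the smaller rate there. Let $\Delta_{f,r}=\delta_{f,r}$ for leading pairs, and $\Delta_{f,r}=-\delta_{f,r}$ for the others.

**Proposition 2.** For each resource $r$, we have $\sum_f\Delta_{f,r}\le0$, with equality only if $x$ and $x'$ agree on $r$.

*Proof.* This is clear if no pair is leading. Otherwise, write $\mu_f$ and $\mu'_f$ for the usages of $r$. By symmetry, assume that some flow is limited in $x$, with usage $\lambda$, and has a larger usage in $x'$.

A flow limited in $x'$ then has $\mu'_f>\lambda\ge\mu_f$. Hence the leading flows form the set $I=\{f:\mu_f=\lambda<\mu'_f\}$. Let $D=\{f:\mu'_f<\mu_f\}$. Since $r$ is saturated in $x$, we have $\sum_I(\mu'_f-\lambda)\le\sum_D(\mu_f-\mu'_f)$. Therefore

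$$\sum_{I}\delta_{f,r}<\sum_I\frac{\mu'_f-\lambda}{\lambda}\le\sum_D\frac{\mu_f-\mu'_f}{\mu_f}\le\sum_D\delta_{f,r}.\qquad∎$$

**Corollary 1.** Let $\mathcal S$ be a set of resources of which each flow uses at most two. Suppose that whenever $r\in\mathcal S$ and $\delta_{f,r}>0$, there is a leading pair $(f,r')$ with $r'\in\mathcal S$ and $\delta_{f,r'}\ge\delta_{f,r}$. Then $x=x'$ on $\mathcal S$.

*Proof.* The hypothesis gives $\sum_{r\in\mathcal S}\Delta_{f,r}\ge0$ for each flow. Sum over the flows and apply Proposition 2. ∎

### B. Finite-Time Convergence

**Theorem 1.** Consider a network of $F$ flows, each using at most two resources. It has exactly one equilibrium, and exactly one execution from each state. The rates of this execution change fewer than $3^F$ times and are then those of the equilibrium.

*Proof.* *Existence of admissible rates.* Fix a state. For $\lambda\in\prod_r[0,C_r]$, set

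$$x_{f,r}=\begin{cases}\lambda_r/a_{f,r}&\text{if }q_{f,r}>0,\\ \min(\lambda_r/a_{f,r},\ \lambda_{r^-}/a_{f,r^-})&\text{otherwise.}\end{cases}$$

Map $\lambda_r$ to the projection of $\lambda_r+C_r-\sum_fa_{f,r}x_{f,r}$ on $[0,C_r]$. Brouwer's theorem gives a fixed point. At this point $\lambda_r>0$, the vector $x$ is feasible, and $r$ is saturated unless $\lambda_r=C_r$. In both cases a flow with usage $\lambda_r$ is limited at $r$, so $x$ is admissible.

*Uniqueness.* Let $x$ and $x'$ be admissible in the same state, with $x_{f,r}<x'_{f,r}$. If $(f,r)$ is not leading, then $q_{f,r}=0$, $q_{f,r^-}>0$ and

$$x_{f,r^-}=x_{f,r}<x'_{f,r}\le x'_{f,r^-}.$$

So $(f,r^-)$ is leading, and Corollary 1 gives $x=x'$. The admissible vector therefore depends only on which queues are positive, and takes at most $3^F$ values. Corollary 1 also applies to two equilibria, since a flow is limited somewhere in the one that gives it the smaller rate.

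*A potential.* For a flow with resources $r$ and $r'$, let $\psi_f(x)=|\ln(x_{f,r}/x_{f,r'})|$. For a flow with one resource, let $\psi_f=0$. Suppose that the rates change from $x$ to $x'$ at time $t$. We claim that

$$\psi_f(x')-\psi_f(x)\le\sum_r\Delta_{f,r}.\tag{1}$$

Choose $r$ with $q_{f,r}(t)>0$. Then $f$ is limited at $r$ in both vectors, so $\Delta_{f,r}=\delta_{f,r}$. This settles flows with one resource. If $\Delta_{f,r'}=\delta_{f,r'}$ at the other resource, (1) is the triangle inequality. Two cases remain.

- Suppose that $x'_{f,r'}<x_{f,r'}$ and $f$ is not limited at $r'$ in $x'$. Then $\psi_f(x')=0$, and the triangle inequality gives $\delta_{f,r'}\le\psi_f(x)+\delta_{f,r}$.
- Suppose that $x_{f,r'}<x'_{f,r'}$ and $f$ is not limited at $r'$ in $x$. Then $\psi_f(x)=0$, and $q_{f,r'}$ vanishes just before $t$, hence at $t$. So $x'_{f,r'}\le x'_{f,r}$ and $\psi_f(x')=\delta_{f,r}-\delta_{f,r'}$.

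This proves (1). By Proposition 2, $\sum_f\psi_f$ strictly decreases at every change of rates.

An admissible vector stays admissible until a positive queue vanishes. Following the successive admissible vectors thus defines the only execution, and no vector occurs twice. The last one is kept forever. As queues are bounded, it is an equilibrium. ∎

**Remark 1.** Theorem 1 covers the multi-port model of [1], where it also follows from [4] worker by worker. It covers as well a one-port master whose sending time is shared fairly among all flows. Flow $(k,n)$ then uses the port, with weight $1/B_n$, and the processor of $P_n$.

## IV. Computing with Reservoirs

We now describe an abstract device that simulates a counter machine. Section V realizes it as a bounded-port system. We write $u^-=\max(0,-u)$.

### A. Definitions

**Definition 4.** A *reservoir system* has $R$ reservoirs. Reservoir $i$ has a size $\omega_i>0$ and a *drift* $u_i(y)$, which is a rational affine function of $y\in\mathbb R^R$ not involving $y_i$. A *run* consists of continuous levels $z_i(t)\in[0,\omega_i]$, with $z(0)=\omega$, and piecewise constant *deficits* $y(t)$, such that

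$$y_i=\begin{cases}u_i(y)^-&\text{if }z_i=0,\\0&\text{otherwise,}\end{cases}\qquad \dot z_i=\begin{cases}u_i(y)+y_i&\text{if }z_i<\omega_i,\\ \min(0,u_i(y))&\text{otherwise.}\end{cases}$$

Draw an arc $j\to i$ when $u_i$ involves $y_j$. The run is *acyclic* if, at every time, the empty reservoirs induce no directed cycle.

A counter machine has finitely many states and counters. A non-halting state either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There is a machine $\mathcal M$ for which it is undecidable, given $\nu\in\mathbb N$, whether it halts when started with $\nu$ in its first counter and zero in the others [10]. We fix such a machine.

**Proposition 3.** There are drifts, a rational constant $Y\ge3$, and rational sizes computable from $\nu$, with the following properties. Two reservoirs are distinguished, the *switch* $\mathrm{sw}$ and the *watchdog* $\mathrm{wd}$. The drift $u_{\rm sw}$ is a constant, which may be chosen as $0$ or $-1$ without changing the other parameters. No drift involves $y_{\rm wd}$, and $u_i(0)\ge-1$ for all $i$. Moreover:

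(a) For each $\nu$ there is an acyclic run along which all drifts exceed $1-Y$, $y_{\rm wd}\in\{0,1\}$, and some other deficit does not converge. If $u_{\rm sw}=0$ and $\mathcal M$ halts on $\nu$, then $y_{\rm wd}=1$ from some time on. In all other cases, $y_{\rm wd}=0$ at all times.

(b) There is $\bar y\in[0,Y]^R$ such that $u_{\rm wd}(\bar y)>0$ and, for all $i$, $u_i(\bar y)\ge-1$ and $\bar y_i=u_i(\bar y)^-$. Conversely, let $y\in[0,Y]^R$ satisfy $y_i=u_i(y)^-$ for every $i\ne\mathrm{wd}$ with $u_i(y)\ge-1$. Then $y_i=\bar y_i$ for all $i\neq\mathrm{wd}$.

### B. Proof of Proposition 3

*A bounded program.* Consider instructions of the form

$$\xi_j\leftarrow\max(\xi_j,\ell(\xi))\qquad\text{or}\qquad\xi_j\leftarrow\min(\xi_j,\ell(\xi)),\tag{2}$$

where $\ell$ is rational affine and does not involve $\xi_j$. Performing both assigns $\ell(\xi)$ to $\xi_j$. With auxiliary variables, we can thus evaluate any expression built from affine maps, $\min$ and $\max$.

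Encode the state of $\mathcal M$ by indicators $e_p$, and a counter of value $n$ by $a=2^{-n}$. Then $\zeta=\max(0,2a-1)$ indicates that the counter is zero. For a state $p$ that tests it, the two branches have indicators $\min(e_p,\zeta)$ and $\min(e_p,1-\zeta)$.

Let the halting state lead to itself. The new state indicators are sums of state and branch indicators. So are the indicators $I$ and $D$ that a given counter is incremented or decremented. The new code of this counter is

$$a-\min(I,a/2)+\min(D,a).$$

One step of $\mathcal M$ is therefore a fixed list of instructions (2). We end the list with $\xi_0\leftarrow\min(\xi_0,0)$ and $\xi_0\leftarrow\max(\xi_0,1-e_{\rm halt})$, for a new variable $\xi_0$.

Let $L$ be the length of the list. Repeat it forever from the vector $\xi^\nu$ that encodes $\nu$, with auxiliary variables set to zero. All variables stay bounded, uniformly in $\nu$. Instruction $L$ raises $\xi_0$ by $1$ in each round until $\mathcal M$ halts, and by $0$ afterwards.

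For instruction $i$, let $g_i(\xi)=\pm(\xi_j-\ell(\xi))$, and let $v_i$ be $\pm$ the $j$-th unit vector, with sign $+$ for $\max$ and $-$ for $\min$. The instruction reads

$$\xi\leftarrow\xi+g_i(\xi)^-\,v_i.$$

Set $G_{ii'}=\nabla g_i\cdot v_{i'}$, so that $G_{ii}=1$. Choose an integer $H\ge1$ larger than every $|g_i|$ on all the vectors met, for all $\nu$.

*The reservoirs.* Let $m=2L+1$ and $T=2H+m$. A *starter* $\mathrm{st}$ has drift $-1$ and size $T$. The switch has size $1$. There are $m$ *clocks*, indexed by $c\in\mathbb Z/m\mathbb Z$, whose deficits we write $\theta_c$. There is one reservoir per instruction, and the watchdog. Let $\tau=y_{\rm st}-\sum_c\theta_c$, and let $\Gamma$ be a constant chosen below.

| Reservoir | Main drift $\hat u$ | Size $\omega$ | Target $\hat z$ |
|---|---|---|---|
| clock $c$ | $-1+m\theta_{c+1}$ | $m-2$ | $c$ if $0\le c\le m-2$; $0$ if $c=m-1$ |
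| instruction $i$ | $\sum_{i'\ne i}G_{ii'}y_{i'}+H(\theta_{2i}-\theta_{2i-1})+\Gamma\tau$ | $g_i(\xi^\nu)+3H$ | $g_i(\xi^\nu)+H$ |
| watchdog | $-1+2m\,y_L+y_{\rm sw}+\Gamma\tau$ | $2m$ | $2m$ |

The drift of each reservoir in the table is

$$u(y)=\hat u(y)-(1-y_{\rm st})\Big(\hat u(0)+\frac{\omega-\hat z}{T}\Big).$$

It does not depend on $\nu$, and $u(0)=-(\omega-\hat z)/T\ge-1$.

*Loading.* During $[0,T)$ all deficits vanish, except that $y_{\rm sw}=1$ from time $1$ if $u_{\rm sw}=-1$. This exception leaves the watchdog full. Each level therefore reaches its target at time $T$. From then on, $y_{\rm st}=1$ and $u=\hat u$.

*The clock.* Divide the time after $T$ into unit phases, numbered modulo $m$. We claim that phase $c$ starts with clock $c+j$ at level $j$ for $0\le j\le m-2$, and clock $c-1$ at level $0$. This holds for the first phase.

During such a phase, $\theta_c=1$ and the other clock deficits vanish. Clock $c-1$ rises at rate $m-1$ until it is full. The clocks other than $c$ and $c-1$ fall at rate $1$. So the claim holds for phase $c+1$. In particular, $\tau=0$ along the whole run, and $\theta_0$ does not converge.

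*The instructions.* Let $h_i(t)$ fall linearly from $H$ to $0$ during phase $2i-1$, return linearly to $H$ during phase $2i$, and equal $H$ otherwise. Set $\xi(t)=\xi^\nu+\int_T^t\sum_{i=1}^Ly_iv_i$. As long as no instruction reservoir is full, differentiating shows that

$$z_i(t)=g_i(\xi(t))+h_i(t).\tag{3}$$

Suppose that phase $2i-1$ starts with $\xi$ equal to its value before instruction $i$, and write $g=g_i(\xi)$. The level $z_i$ falls from $g+H$ at rate $H$. If $g<0$, it is zero, with deficit $H$, during the last $g^-/H$ time units of the phase. In all cases, $\xi$ moves by $g^-v_i$. During phase $2i$, the level rises and has no deficit.

Meanwhile $\xi(t)$ stays on a segment between two vectors of the program. By (3), the other instruction levels stay positive, and all stay below $2H$, hence below their sizes. By induction, the run executes the program.

*The watchdog.* Suppose that $u_{\rm sw}=0$. Until $\mathcal M$ halts, each round contains an interval of length $1/H$ on which $y_L=H$. The watchdog loses at most $m$ before each such interval, and can gain $2m-1/H\ge m$ during it. So it is refilled and never empties. Once $\mathcal M$ has halted, its drift is $-1$ forever, and eventually $y_{\rm wd}=1$. If $u_{\rm sw}=-1$, its drift is never negative.

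A directed cycle consists only of clocks or only of instructions. At most one instruction reservoir is empty at any time, and at most two of the $m\ge3$ clocks. The run is therefore acyclic. Along it, all deficits are at most $H$ and $\tau=0$. The drifts are thus bounded independently of $\nu$ and $\Gamma$, which determines $Y$ and proves (a).

*Proof of (b).* Let $y$ be as in (b). Then $y_{\rm st}=1$ and $y_{\rm sw}=u_{\rm sw}^-$. Each clock has drift at least $-1$, so $\theta_c=\max(0,1-m\theta_{c+1})$.

As $m$ is odd, the $m$-th iterate of $\theta\mapsto\max(0,1-m\theta)$ is nonincreasing and has only one fixed point. Hence $\theta_c=1/(m+1)$ for all $c$, and $\tau=1/(m+1)$.

Choose the integer $\Gamma$ so large that $\Gamma/(m+1)$ exceeds, on $[0,Y]^R$, the absolute value of the rest of each instruction and watchdog drift. These drifts are then positive at $y$, so the instruction deficits vanish. The values just found, with $\bar y_{\rm wd}=0$, define $\bar y$. ∎

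## V. Realization on a Master-Worker Platform

All applications in this section are light, medium or heavy.

### A. Cells

A *cell* is either a port or a worker, the latter consisting of a link and a processor. Every flow crosses two cells. A *circuit flow* has a designated resource, its *home*, where its window is meant to wait. It is an *output* of the cell containing its home and an *input* of its other cell.

We write its intended rate as $p(1+\varepsilon s)$. Here $p$ is its *nominal rate*, $s$ is its *signal*, and $\varepsilon>0$ is a small rational number, common to all flows.

A *circuit port* belongs to a new application. It has $d\ge0$ inputs and $e\ge1$ outputs, all of the same nominal rate $p$. Its capacity is $(d+e)p(1+\varepsilon\kappa)$, for a constant $\kappa$. Each output has signal

$$\frac1e\Big((d+e)\kappa-\sum_{\text{inputs}}s\Big).\tag{4}$$

A *circuit worker* has one input, of signal $s$, and is of one of five kinds. In the table, each flow is given by its type and nominal rate. Capacities that are not listed equal $100$.

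| Worker | Input | Capacities | Output with home at the link | Output with home at the processor |
|---|---|---|---|---|
| relay | any, $1$ | $B=2+\varepsilon\kappa$ | any, $1$; signal $\kappa-s$ | none |
| converter | heavy, $\frac13$ | $W=2+\varepsilon\kappa$ | none | medium, $1$; signal $\kappa-s$ |
| amplifier | medium, $1$ | $B=W=\frac73+\varepsilon\kappa$ | light, $1$; signal $\frac34(\kappa-s)$ | heavy, $\frac13$; signal $\frac34(\kappa-s)$ |
| inverter | light, $1$ | $B=4$, $W=\frac{16}3+2\varepsilon\kappa$ | medium, $2$; signal $-\frac\kappa2-\frac{2s}3$ | heavy, $1$; signal $\kappa+\frac s3$ |
| sink | any, at most $2$ | | none | none |

We connect cells without cycles, starting from source flows of nominal rate $1$ and signals $y_j$. Every signal is then an affine function of $y$.

The *test signals* of a flow are the values of this function on $[0,Y]^R$, together with one *start-up signal*. The start-up signal is $0$ for a source and $\kappa$ for an output of a circuit port. For an output of a worker, it is obtained from the table, with $s$ the start-up signal of the input. The corresponding rates are the *test rates*.

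We choose the constants in topological order.

- At a port, $\kappa$ is one more than the largest test signal of its inputs, or $0$ if it has no input.
- At a relay, converter or amplifier, $\kappa=4S+1$, where $S$ is the largest absolute value of a test signal of the input.
- At an inverter, $\kappa$ is free.

Finally, we take $\varepsilon$ so small that $\varepsilon Y<1$, all test rates are positive, and the finitely many strict comparisons between nominal values used below remain true.

Substitution shows that the intended rates saturate every circuit port and every listed capacity. Each output also has the largest usage at its home. At a port, this is because $\kappa$ exceeds the input signals. At a relay, converter or amplifier, the output signals are at least $\frac34(3S+1)>S$. At an inverter, the nominal usages are $(1,2,1)$ on the link and $(\frac13,2,3)$ on the processor. Thus *in the intended rates, each output is limited at its home*.

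**Proposition 4.** Let $x$ be feasible, and let an input of a circuit cell be limited at a resource of that cell. If the cell is an amplifier, assume that $x$ is an equilibrium. Then the rate of the input at this resource exceeds all its test rates.

*Proof.* Except for the amplifier, the floor suffices. It is $p(1+\varepsilon\kappa)$ at a port, and $1+\varepsilon\kappa/2>1+\varepsilon S$ at the listed resource of a relay or converter. In the other cases, it gives a rate larger than the nominal rate by a constant.

In an amplifier, let $v$, $x_1$ and $x_2$ be the medium, light and heavy rates. The constraints are

$$v+x_1+x_2\le B,\qquad v+x_1/3+3x_2\le B.$$

If the input is limited at the link, the first constraint is tight and $x_1\le v$. Three times the first minus the second gives $2v+\frac83x_1\ge2B$. If the input is limited at the processor, the second is tight and $3x_2\le v$. Three times the second minus the first gives $2v+8x_2\ge2B$. In both cases,

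$$v\ge 3B/7=1+\tfrac37\varepsilon(4S+1)>1+\varepsilon S.\qquad∎$$

**Proposition 5.** Fix $y\in[0,Y]^R$. Let $x$ be an equilibrium, or be admissible in a state where every circuit flow has its whole window at home. Consider a circuit cell whose inputs have their intended rates throughout their home cells. Then all its flows have their intended rates throughout the cell.

*Proof.* We apply Corollary 1 to the resources of the cell, comparing $x$ with the intended rates $x^*$. Under either assumption, the rate of a circuit flow in $x$ is largest at its home.

Suppose that $x_{f,r}>x_f^*$. Then $f$ is an output. At its home $r'$, we have $x_{f,r'}\ge x_{f,r}$, and $f$ is limited in $x^*$. So $(f,r')$ is the required leading pair.

Suppose that $x_{f,r}<x_f^*$. By (O), $x_{f,r}=x_{f,r'}$ with $f$ limited at $r'$. It suffices to find such an $r'$ in the cell.

- For an input, $r'$ is in the cell because the rates of $f$ in its other cell equal $x_f^*$.
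- For an output of a worker, or any output when $x$ is an equilibrium, $r'$ is in the cell by Proposition 4 applied to the other cell of $f$.
- For an output of a port in the remaining case, (A1) allows $r'=r$. ∎

### B. Affine Circuits

A *terminal* is a source or a port output, of nominal rate $1$, that is not yet attached to a worker. We use three operations.

*Mixing.* Send $d$ terminals through separate relays into one port, of any type, with $e$ outputs. Each output has signal $\frac1e\sum s+\text{const}$. With $d=e=1$, this changes the type of a terminal. With $d=0$, it gives a constant.

*Amplifying.* Send a medium terminal to an amplifier, and pass each output through its own port with $d=e=1$. Then send the light flow to a relay and the heavy flow to a converter. Both feed one medium port with $d=2$ and $e=1$. The resulting signal is $\frac32s+\text{const}$.

*Negating.* Send a light terminal to an inverter, and pass each output through its own port with $d=e=1$. The medium port feeds a sink. The heavy port gives a terminal of signal $-s/3+\text{const}$. Adding a number to the inverter's $\kappa$ adds the same number to this constant, so *the constant can be prescribed*.

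To multiply a signal by a positive rational $a/b$, choose $j$ with $2^ja\le3^jb$. Amplify $j$ times, split the result into $3^jb$ terminals, and add $2^ja$ of them. Negating then gives all rational coefficients.

Now take the reservoir system of Proposition 3. Let $Y_i=Y$, except that $Y_{\rm sw}=Y-\frac12$ when $u_{\rm sw}=0$. Split each source $y_j$, $j\ne\mathrm{wd}$, into $R$ terminals. For each $i$, combine the terminals of the variables involved in $u_i$ to obtain $3u_i(y)+\text{const}$. A last negation gives the *control flow* of $i$, with signal

$$-2Y_i-u_i(y).\tag{5}$$

The cells upstream of this flow depend only on the variables involved in $u_i$. Unused terminals go to sinks.

### C. The Complete System

Fix positive integers $J$ and $M'$, and let $M=JM'$. Replace every circuit worker and every circuit flow by $M$ copies, and multiply the capacity of every circuit port by $M$. This creates no application and changes no signal or floor. We then add the following.

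- **Gates.** Each copy of the control flow of $i$ goes to its own worker, a *gate*, with $B=2-2\varepsilon Y_i$ and $W=100$. The gate carries one other flow, a medium *storage flow* with window $\varepsilon\omega_i$.

- **Reservoir ports.** For $i\ne\mathrm{wd}$, one medium application with port capacity $2M$ owns the $M$ storage flows of $i$. It also owns the $M$ copies of the source $y_i$. These are called *readers* and have their home at its port.

- **Watchdog ports.** The storage flows of the watchdog are divided among $J$ medium applications. Each has $M'$ storage flows, one reader, and port capacity $M'+1$.

- **The last worker.** These $J$ readers go to one worker with link capacity $B^*=(J+1)(1+\varepsilon M')$ and processor speed $2B^*$. A medium application $A_1$, with port capacity $2B^*$, runs only on this worker. Hence $\alpha_1^*=B^*$.

The system has $K=K_0+J+1$ applications, where $K_0$ does not depend on $J$ or $M'$. The windows of the circuit flows with home at a worker are set in the next proof. All windows not yet specified equal $1$.

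By (5), the intended control rate leaves bandwidth $1+\varepsilon u_i(y)$ at the gate. It is below the floor of the gate's link exactly when $u_i(y)>-Y_i$. Under this condition, the proof of Proposition 5 also applies to the port that emits the control flow, with this floor replacing Proposition 4.

**Proposition 6.** This system has exactly one execution from the cold start. Let $(z,y)$ be the run of Proposition 3. At time $1+t$, each reader of $i\neq\mathrm{wd}$ has rate $1+\varepsilon y_i(t)$, and $A_1$ is processed at rate

$$B^*-J\big(1+\varepsilon M'y_{\rm wd}(t)\big).\tag{6}$$

All ports other than that of $A_1$ are always saturated.

*Proof.* We begin with the last worker. The floor of its link is $1+\varepsilon M'$. As long as the watchdog readers leave their ports no faster than this, they cross the worker without queueing. Its processor is never saturated. Whatever its window, $A_1$ is limited at the link and receives the remaining bandwidth.

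*Start-up.* While all port queues are positive, each flow leaves its port at the floor of that port. For a port output, this is its start-up rate. For a worker output, it is a rate $\varphi$ larger than all its test rates.

Each link, and then each processor, thus receives constant rates. By (A1) and (A2), it cuts the largest usages down to a common level if it is overloaded. This level is uniquely determined, and does not change as queues build up.

We claim that, in each circuit worker, the input is not slowed and each output is slowed at its home only. This is clear for a sink. For a relay or converter, the input is below the floor, and $\varphi$ exceeds what is left for the output.

For an amplifier or inverter, let $v$ be the input rate. Let $x_1$ and $x_2$ be the corresponding rates in the table for the outputs with home at the link and at the processor. The second output arrives at a rate $\varphi=x_2+\gamma$, with $0<\gamma=O(\varepsilon)$.

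The link lets $v$ and $\varphi$ through and gives $x_1-\gamma$ to the first output, provided that $x_1-\gamma\ge\max(v,\varphi)$. The nominal rates settle this, except for the comparison with $v$ in the amplifier. There the heavy test signals lie in an interval of length $3S/2$, so

$$\gamma\le\frac\varepsilon3\Big(1+\frac{3S}2\Big)<\varepsilon\,\frac{5S+3}4\le x_1-v.$$

The processor then gives the second output the rate $x_2+w\gamma/3<\varphi$, where $w\le1$ is the weight of the first output. This proves the claim.

Give each worker output a window equal to its start-up rate at the port minus its start-up rate at the processor. All these windows then finish moving to their homes exactly at time $1$.

At a gate, the control flow arrives with the signal $\kappa$ of its port. This port has $d=e$, so (4) and (5) at $y=0$ give $\kappa+1\le-2Y_i-u_i(0)$. Hence $\kappa\le-2Y_i$. The storage flow arrives at rate $1$, so the link can carry both flows and neither is slowed.

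*Simulation.* Let $q^t$ denote a state of the following form. Every circuit flow has its window at home, and every watchdog reader has its window at its port. Each storage flow of $i$ has $\varepsilon z_i(t)$ at its port and the rest at its link. The state at time $1$ is $q^0$. We determine the admissible rates in $q^t$.

If $z_i>0$, all flows at the ports of $i$ are limited there. They have rate $1$, in agreement with $y_i=0$.

Treat the empty reservoirs in topological order, which exists because the run is acyclic. When $i$ is treated, the readers on which its circuit depends already have their intended rates. By Proposition 5, so does its control flow. Since $u_i>-Y_i$, this flow is not slowed at the gate. The storage flow is limited at the link, so its credits return at rate $1+\varepsilon u_i$.

The readers of a port of $i$ are limited there, with a common rate $\pi$. By (A2), each storage flow leaves this port at rate $\min(\pi,1+\varepsilon u_i)$. For $i\ne\mathrm{wd}$, saturation gives

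$$\pi+\min(\pi,1+\varepsilon u_i)=2,\qquad\text{that is,}\qquad\pi=1+\varepsilon u_i^-.\tag{7}$$

At a watchdog port, it gives $\pi=1+\varepsilon M'u_{\rm wd}^-\le1+\varepsilon M'$. This yields (6).

All readers are now determined, so all circuit flows have their intended rates. The credits of a storage flow return at rate $1+\varepsilon u_i$ if $z_i<\omega_i$, and at rate $\min(1,1+\varepsilon u_i)$ otherwise. Its port queue therefore has derivative $\varepsilon\dot z_i$.

Conversely, these rates are admissible. Circuit flows are limited at home, and a storage rate $1+\varepsilon u_i$ saturates the gate's link and exceeds the control rate. So $q^t$ has exactly one admissible vector, and it makes the state follow the run. Since rates are piecewise constant, no execution can depart from this one.

Finally, every application other than $A_1$ has a flow whose window stays at its port. This port is therefore always saturated. ∎

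**Proposition 7.** The system has exactly one equilibrium. In it, $A_1$ has rate $B^*-J$.

*Proof.* Give the circuit flows their intended rates for $\bar y$. Give the storage flows of $i$ the rate $1-\varepsilon\bar y_i$, the watchdog readers the rate $1$, and $A_1$ the rate $B^*-J$. This is an equilibrium. A storage flow is limited at its link if $\bar y_i>0$, and at its port otherwise.

Now take any equilibrium, and let $i\ne\mathrm{wd}$. By the floors, each storage flow of $i$ has rate at least $1-\varepsilon Y$. Some reader therefore has rate at most $1+\varepsilon Y$. By Proposition 4, it is not limited at its worker, so it is limited at the port. No reader is faster, and the same argument then applies to each of them. The readers of $i$ thus have a common rate $\pi=1+\varepsilon y_i$, with $y_i\in[0,Y]$. Set $y_{\rm wd}=0$.

Suppose that $u_i(y)\ge-1$. Then $u_i(y)>-Y_i$, and Proposition 5, applied along the circuit, shows that the control flows of $i$ have their intended rate. Each storage flow is limited at its port or at its link, so its rate is $\min(\pi,1+\varepsilon u_i(y))$. As in (7), we get $y_i=u_i(y)^-$.

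Proposition 3(b) now gives $y=\bar y$. This determines all circuit flows, and all storage flows except those of the watchdog. Since $u_{\rm wd}(\bar y)>0$, every flow of a watchdog port has rate at least $1$, wherever it is limited. The capacity $M'+1$ forces equality. Then $A_1$ receives $B^*-J$. ∎

## VI. Unpredictability and Paradoxes

### A. Predicting the Throughput

**Theorem 2.** There is a constant $K_0$ with the following property. For every $K\ge K_0+2$ and every $\eta>0$, there is a bounded-port system with rational parameters and $K$ applications, each light, medium or heavy. There are also rational windows, computable from $\nu\in\mathbb N$, such that:

1. The system has exactly one equilibrium, in which $A_1$ has throughput $\alpha_1^{\rm eq}\ge(1-\eta)\alpha_1^*$.
2. There is exactly one execution from the cold start, and its rates do not converge.
3. In this execution,
$$\alpha_1=\begin{cases}\alpha_1^*/(K-K_0)&\text{if }\mathcal M\text{ halts on }\nu,\\ \alpha_1^{\rm eq}&\text{otherwise.}\end{cases}$$
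4. No scheduler can increase its throughput by changing its own windows.

*Proof.* Take the system of Section V with $u_{\rm sw}=0$, $J=K-K_0-1$ and $M'\ge1/(\varepsilon\eta)$. Then $J/B^*\le\eta$, so Proposition 7 gives the first item. Propositions 3(a) and 6 give the next two, since (6) equals $B^*/(J+1)$ when $y_{\rm wd}=1$.

For the last item, each application other than $A_1$ already saturates its port. The window of $A_1$ has no effect on the rate at which any flow is processed. ∎

Say that a rational number $\hat\alpha$ *approximates $\alpha_1$ within $\rho$* if $\hat\alpha\le\alpha_1\le\rho\hat\alpha$. By Proposition 1, $\alpha_1^*/K$ always does so within $K$.

**Corollary 2.** Let $K\ge K_0+2$ and $1\le\rho<K-K_0$. There is a fixed bounded-port system with $K$ applications for which no algorithm, given the windows, approximates the cold-start throughput $\alpha_1$ within $\rho$. This holds even under the promise that the execution and the equilibrium are unique.

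*Proof.* Choose $\eta$ with $\rho<(1-\eta)(K-K_0)$. For the windows of Theorem 2, an approximation satisfies $\hat\alpha\le\alpha_1^*/(K-K_0)$ exactly when $\mathcal M$ halts on $\nu$. ∎

**Remark 2.** Multiplying all windows by a constant only rescales time. The windows may therefore be taken to be arbitrarily large integers, so the phenomenon is not caused by insufficient flooding.

### B. Braess-like Paradoxes

Compare an *initial* system with an *augmented* one, obtained by increasing some capacities. Both have the same windows and start cold. We say that a *weak paradox* occurs if some application loses throughput and none gains any. The paradox considered in [1] is stronger, as it requires every application to lose.

**Theorem 3.** For every $K\ge K_0+2$ and every $\rho$ with $1<\rho<K-K_0$, there are fixed initial and augmented bounded-port systems with $K$ applications such that:

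1. They differ only in link bandwidths.
2. Each has a unique equilibrium, and both equilibria give the same throughputs.
3. It is undecidable, given the windows, whether a weak paradox occurs. This holds under the promise that both executions are unique and that the upgrade either changes no throughput, or divides $\alpha_1$ by more than $\rho$ and changes no other.

*Proof.* The augmented system is that of Theorem 2, with $\eta$ as in Corollary 2. The initial system is built in the same way with $u_{\rm sw}=-1$.

In both, the control signal (5) of the switch is $1-2Y$, so the circuits and windows are the same. The only difference is the bandwidth of the gates of the switch, which rises from $2-2\varepsilon Y$ to $2-2\varepsilon Y+\varepsilon$.

In both equilibria and both executions, every application other than $A_1$ saturates its port. Application $A_1$ obtains $B^*-J$ in both equilibria. It also obtains $B^*-J$ in the execution of the initial system, where $y_{\rm wd}$ is always zero. In the augmented system, its throughput is given by Theorem 2. The paradox thus occurs exactly when $\mathcal M$ halts on $\nu$. ∎

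## VII. Conclusion

In the fluid model, the validity of steady-state analysis depends on the number of resources that a task uses. With at most two, every network reaches its unique equilibrium in finite time. With three, fair sharing and fixed windows can simulate a counter machine. A unique equilibrium can then misjudge a throughput by a factor close to $K$, and no computable formula does substantially better than the trivial bound. In particular, the closed form of [1] has no computable extension giving the actual throughput of bounded-port systems.

These results have limits. We made no attempt to keep $K_0$ small, and the simulation relies on exact arithmetic and infinitely divisible tasks. It also uses one port per application and prescribed subsets of workers.

Several cases therefore remain open. One is a platform on which every application runs on every worker. Another is a single worker with a third resource, such as a link for returning results. A third is the one-port model with indivisible tasks, or with schedulers that rank the workers. Finally, we do not know whether the strong paradox of [1], in which all applications lose, is also undecidable.

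## References

[1] A. Legrand and C. Touati, "Non-cooperative scheduling of multiple bag-of-task applications," in *Proc. IEEE INFOCOM*, 2007. arXiv:0706.1614.

[2] E. L. Hahne, "Round-robin scheduling for max-min fairness in data networks," *IEEE J. Sel. Areas Commun.*, vol. 9, no. 7, pp. 1024–1039, 1991.

[3] T. Bonald and J. Roberts, "Multi-resource fairness: Objectives, algorithms and performance," in *Proc. ACM SIGMETRICS*, 2015. arXiv:1410.0782.

[4] T. Bonald, J. Roberts, and C. Vitale, "Convergence to multi-resource fairness under end-to-end window control," in *Proc. IEEE INFOCOM*, 2017.

[5] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, no. 5, pp. 2008–2037, 2009.

[6] D. Gamarnik and D. Katz, "Stability of Skorokhod problem is undecidable," arXiv:1007.1694, 2010.

[7] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, pp. 113–128, 1994.

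[8] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoret. Comput. Sci.*, vol. 138, pp. 35–65, 1995.

[9] B. Hong and V. K. Prasanna, "Distributed adaptive task allocation in heterogeneous computing environments to maximize throughput," in *Proc. IEEE IPDPS*, 2004.

[10] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
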